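\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\col}{col}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}

\title{Exact Controllability of Discrete-Time Stochastic Systems with Multiplicative Noise under a Single Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
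This paper studies the exact controllability of an $l$-dimensional output $Hx$ of an $n$-dimensional linear time-invariant discrete-time system with multiplicative noise. The Gramian and rank criteria of \emph{J. Xu and H. Zhang, arXiv:2312.17577}, are proved for scalar noise in a setting where three matrices have full rank: the output matrix, the control matrix of the noise term, and the stacked system matrix. We prove such criteria, for noise of any finite dimension, when any one of the three rank conditions holds. The test is made at the horizon $n^2-n+1$, which is optimal. Under the second condition the horizon $(l+1)n-1$ also suffices. If each of the three ranks falls short by one, the problem is undecidable, even for a fixed plant with scalar noise. In contrast, controllability to all targets that are multi-affine in the noise is decidable for rational data without any of the three conditions.
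\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ontrollability} decides whether a terminal requirement can be met at all, and so it comes before any question of design. For deterministic linear systems, Kalman \cite{kalman} reduced it to the rank of one matrix, and the geometric approach \cite{wonham} expresses the same test as a recursion of subspaces. In dimension $n$, these tests need only $n$ steps, whether the requirement concerns the state or an output.

When the noise multiplies the state and the input, the controller must meet the requirement on almost every sample path without knowing the future noise. For It\^o systems, Peng \cite{peng} obtained a rank criterion by means of backward equations, with a control matrix of full row rank in the diffusion. Goreac \cite{goreac} characterized approximate controllability by invariant subspaces. Sun \cite{sun} gave Hautus criteria. L\"u and Wang \cite{luwang} classified the controllability of the full state for an arbitrary diffusion rank.

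In discrete time, Diallo and Goreac \cite{diallo} studied null controllability through backward Riccati schemes. The work closest to ours is that of Xu and Zhang \cite{xu}. For scalar noise, their main theorem \cite[Theorem 3]{xu} shows that exact controllability, exact null controllability, a Gramian condition and a rank condition are equivalent. It assumes that the control matrix of the noise term has full row rank and that a reduced drift matrix is invertible. Outputs are treated in \cite[Theorem 4]{xu} when, in addition, their kernel is invariant under the backward dynamics. Under the same two assumptions, and for the full state, Zuo \cite{zuo} proved that $n$ steps suffice and added a Hautus test.

The main theorem of \cite{xu} thus lies in the intersection of three full-rank conditions, stated as (a), (b), (c) in Section II. We extend it to their union, and show that no algorithmic test covers the first case outside the union.
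\begin{itemize}
\item Under any one of (a), (b), (c), the four statements are equivalent, with an explicit horizon. The noise may be a vector, and the output need not satisfy any invariance condition (Theorem \ref{main}).
\item The worst-case horizon over this class is exactly $n^2-n+1$. Under (b), for outputs of dimension $l<n$, it lies between $(l+1)n-l$ and $(l+1)n-1$ (Theorems \ref{main} and \ref{sharp}).
\item If each of the three ranks is deficient by one, exact controllability is undecidable (Theorem \ref{undec}).
\item Controllability to all multi-affine targets has a finite criterion for every system (Theorem \ref{complete}).
\end{itemize}

The case of the full state is elementary, since the subspaces involved increase as in \cite{wonham}. For an output they are not nested, and the difficulty is to know when to stop the test. This is related to Wielandt's inequality \cite{wielandt} and its quantum versions \cite{sanz,ms,rahaman,shitov}. Those results concern primitive matrices and maps. For example, by \cite{shitov}, if the products of some fixed length span all $n\times n$ matrices, then those of length $n^2+2n-4$ do. The families arising here need not be primitive or irreducible, so we prove the required bounds directly.

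Section II formulates the problem and Section III derives a constrained backward stochastic difference equation (BSDE). Section IV contains the bounds on matrix products, which lead to the criteria of Section V. Rank-deficient systems are treated in Section VI and multi-affine targets in Section VII. Examples and conclusions follow.

Notation: $M'$ is the transpose and $M^+$ the Moore--Penrose inverse of $M$, and $\col(\cdot)$ stacks its arguments. With $d$ the dimension of the noise, $M^\oplus=I_{d+1}\otimes M$, and $\cV^\oplus$ is the set of $\col(z_0,\dots,z_d)$ with all $z_i$ in the subspace $\cV$. A product of linear spaces of matrices or vectors means the span of the products of their elements. For a matrix space $\cL$, $\cL^0$ is the span of $I$.

\section{Problem Formulation}

We consider the system
\begin{equation}\label{sys}
x(k+1)=\sum_{i=0}^d w_i(k)\,[A_ix(k)+B_iu(k)],\qquad y(k)=Hx(k),
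\end{equation}
where $x(k)\in\R^n$, $u(k)\in\R^m$, and $H\in\R^{l\times n}$ has rank $l\ge1$. Here $w_0(k)=1$, and the vectors $w(k)=(w_1(k),\dots,w_d(k))$ are i.i.d.\ with zero mean and identity covariance. Let $\cF(k)=\sigma\{w(0),\dots,w(k)\}$, with $\cF(-1)$ trivial. The initial state is deterministic. A control is admissible if each $u(k)$ is square integrable and $\cF(k-1)$-measurable.

We say that $\xi$ is \emph{attained from $x$ in $N$ steps} if some admissible control gives $y(N)=\xi$ a.s.\ when $x(0)=x$. Let $\cS_N$ be the set of all $\xi$ attained in $N$ steps from at least one initial state.

\begin{definition}
System (\ref{sys}) is $H$-exactly null controllable if, from every $x\in\R^n$, the target $0$ is attained in some number of steps.
\end{definition}

\begin{definition}
System (\ref{sys}) is $H$-exactly controllable in $N$ steps if every $\xi\in\cS_N$ is attained from every $x\in\R^n$ in $N$ steps. It is $H$-exactly controllable if this holds for some $N$.
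\end{definition}

Put $\bar B=\col(B_1,\dots,B_d)$ and $\Sigma=\col([A_0\ B_0],\dots,[A_d\ B_d])$. The three rank conditions are
\[
\text{(a) }\Rank H=n,\qquad \text{(b) }\Rank\bar B=dn,\qquad \text{(c) }\Rank\Sigma=(d+1)n.
\]

\begin{remark}
In \cite[Theorem 3]{xu}, $d=1$ and both (a) and (b) hold. A change of input then gives $x(k+1)=\tilde Ax(k)+Lz(k)+Fv(k)+w(k)z(k)$, and $\tilde A$ is assumed invertible, which implies (c). Our $N$ is their $N+1$, and $\cS_N$ contains their target set. Their definition of partial controllability prescribes only $Hx(0)$. Under their invariance assumption it agrees with ours, because the attainability of $0$ then depends only on $Hx(0)$.
\end{remark}

We also use the spaces $\cM_N$ of \emph{multi-affine targets}. These are the $\R^l$-valued functions of $w(0),\dots,w(N-1)$ that are affine in each $w(k)$. Let $\theta$ be the shift that replaces every $w(k)$ by $w(k+1)$. Then $\cM_0=\R^l$, and $\cM_{N+1}$ consists of the sums $\sum_iw_i(0)\theta\xi_i$ with $\xi_i\in\cM_N$.

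\section{Equivalent Constrained BSDE}

The idea of reading the system backward is taken from \cite{peng,xu}. Without their assumptions, a constraint appears. Define
\[
\mathbf C=[C_0\ \cdots\ C_d]=[I_n\ 0]\Sigma^+,\qquad D=[I_n\ 0](I-\Sigma^+\Sigma),\qquad J=I-\Sigma\Sigma^+,
\]
and $C(k)=\sum_iw_i(k)C_i$. Condition (c) is the statement $J=0$.

\begin{lemma}\label{bsde}
Let $x\in\R^n$ and $z=\col(z_0,\dots,z_d)$. There is a $u$ with $z_i=A_ix+B_iu$ for all $i$ if and only if $Jz=0$ and $x\in\mathbf Cz+\Img D$. Hence the trajectories of (\ref{sys}) are the solutions of
\[
x(k)=E[C(k)x(k+1)\mid\cF(k-1)]+Dv(k),\qquad x(k+1)=\sum_iw_i(k)z_i(k),\qquad Jz(k)=0,
\]
with $z(k),v(k)$ square integrable and $\cF(k-1)$-measurable.
\end{lemma}
Proof. The equation $\Sigma\col(x,u)=z$ is solvable exactly when $Jz=0$, and its solutions are then $\Sigma^+z+(I-\Sigma^+\Sigma)v$. For the second assertion, note that $z_i(k)=E[w_i(k)x(k+1)\mid\cF(k-1)]$. \eop

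For a subspace $\cV\subset\R^n$, let
\begin{equation}\label{phi}
\Phi(\cV)=\{x:\ \text{there is a $u$ with }A_ix+B_iu\in\cV\text{ for all }i\}=\mathbf C(\cV^\oplus\cap\Ker J)+\Img D,
\end{equation}
and put $\cV_k=\Phi^k(\Ker H)$. The map $\Phi$ preserves inclusions, and $\Phi(\R^n)=\R^n$.

\begin{lemma}\label{step}
Let $\xi_0,\dots,\xi_d\in\cM_N$. The target $\xi=\sum_iw_i(0)\theta\xi_i$ is attained from $x$ in $N+1$ steps if and only if there is a $u\in\R^m$ such that each $\xi_i$ is attained from $A_ix+B_iu$ in $N$ steps. In particular, $\cV_N$ is the set of states from which $0$ is attained in $N$ steps.
\end{lemma}
Proof. ``Sufficiency.'' Let $u^i(\cdot)$ attain $\xi_i$, with trajectory $x^i(\cdot)$. Take $u(0)=u$ and $u(k+1)=\sum_iw_i(0)\theta u^i(k)$. This control is admissible by independence. By linearity, $x(k+1)=\sum_iw_i(0)\theta x^i(k)$.

``Necessity.'' Apply the operator $E[w_i(0)\,\cdot\mid w(1),w(2),\dots]$ to (\ref{sys}) for $k\ge1$. It commutes with multiplication by $w_j(k)$. It maps square integrable functions of $w(0),\dots,w(k-1)$ to square integrable functions of $w(1),\dots,w(k-1)$. It sends $x(1)$ to $A_ix+B_iu(0)$ and $\xi$ to $\theta\xi_i$. Undoing the shift gives the required trajectories.

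The last assertion follows by induction, with all $\xi_i=0$. \eop

\begin{lemma}\label{equiv}
System (\ref{sys}) is $H$-exactly controllable in $N$ steps if and only if $\cV_N=\R^n$, and then $\cV_k=\R^n$ for all $k\ge N$. It is $H$-exactly null controllable if and only if $\cV_N=\R^n$ for some $N$.
\end{lemma}
Proof. Since $0\in\cS_N$, exact controllability in $N$ steps gives $\cV_N=\R^n$. Conversely, if $\xi$ is attained from $\tilde x$, add a control that attains $0$ from $x-\tilde x$. The equality persists because $\Phi(\R^n)=\R^n$. Null controllability means $\bigcup_N\cV_N=\R^n$, and a countable union of proper subspaces has measure zero. \eop

\section{Bounds on Matrix Products}

In this section $\cL$ is the complex span of $n\times n$ matrices $L_0,\dots,L_d$, $W$ is a subspace of $\CC^n$, and $W_k=\cL^kW$. We assume that $W_k=\CC^n$ for all large $k$. Then $\cL\CC^n=\CC^n$, so there is a $\tau\ge0$ such that $W_k=\CC^n$ exactly when $k\ge\tau$. Our aim is to bound $\tau$.

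The first lemma is a periodic form of the dimension-growth argument of \cite{sanz}.

\begin{lemma}\label{growth}
Let $Y_j$, with $j$ taken modulo $s$, be $r\times n$ matrices of rank $r\ge1$. Suppose that $Y_jM_j=S_jY_{j+1}$, where $M_j\in\cL$ and $S_j$ is invertible. Put $\psi_k=\sum_j\dim Y_j\cL^k$. If a nonzero vector in the row space of some $Y_j$ annihilates $W_K$, then $\psi_k\ge s+k$ for $0\le k\le K+1$.
\end{lemma}
Proof. We have $\psi_0=s$ and $Y_j\cL^{k+1}\supset S_jY_{j+1}\cL^k$, so $\psi_k$ is nondecreasing. Suppose that $\psi_{k+1}=\psi_k$ for some $k\le K$. Then these inclusions are equalities. Right multiplication by $\cL$ gives the same equalities for all larger indices. Hence $\sum_j\dim Y_jW_i$ is constant for $i\ge k$, and equals its eventual value $rs$. Thus $Y_jW_K=\CC^r$ for every $j$, contrary to the hypothesis. \eop

\begin{lemma}\label{codim}
If $\cL$ contains an invertible matrix and $W$ has codimension at most $l$, where $l\ge1$, then $\tau\le(l+1)n-1$.
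\end{lemma}
Proof. Let $M\in\cL$ be invertible. Every $W_k$ contains $M^kW$, so it has codimension at most $l$. Put $K=(l+1)n-1$, and suppose that $fW_K=0$ for a row vector $f\neq0$.

Let the rows $f,fM,\dots,fM^{r-1}$ of $Y$ be a basis of the span of all $fM^i$. Then $YM=SY$ with $S$ invertible. Take $k=rl$, so that $k+r-1\le K$. For $0\le i<r$, the space $fM^i\cL^k$ annihilates $W_{K-k-i}$, and so has dimension at most $l$. Therefore $\dim Y\cL^k\le rl=k$. This contradicts Lemma \ref{growth} with $s=1$. \eop

The next bound needs no further assumption. Its proof uses lexicographically extremal products, a device familiar from the study of lengths of matrix algebras \cite{paz}, and Moore's partition argument \cite{moore}.

\begin{lemma}\label{quad}
In all cases, $\tau\le n^2-n+1$.
\end{lemma}
Proof. Since $W\ne0$, we may assume $n\ge2$ and $\tau\ge1$. Put $K=n^2-n+1$.

\smallskip
\emph{Case 1: $\cL$ contains an invertible matrix.} The set $\cL^\times$ of its invertible elements is an irreducible variety that spans $\cL$. For $M\in\cL^\times$,
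\begin{equation}\label{stop}
\cL^{j+1}=M\cL^j\quad\Longrightarrow\quad\tau\le j.
\end{equation}
Indeed, right multiplication by $\cL$ gives $\cL^{j+i}=M^i\cL^j$, so $\dim W_{j+i}=\dim W_j$ for all $i$. Since $\tau\ge1$, (\ref{stop}) gives $\dim\cL\ge2$, and hence $\dim\cL^k\ge2$ for $k\ge1$.

\emph{Step 1: an invariant power.} Fix $M\in\cL^\times$ and let $\cK=\{MT-TM:T\in\CC^{n\times n}\}$. Then $M\cK=\cK$. Also $\dim\cK\le n^2-n$, because the centralizer of $M$ has dimension at least $n$. Consider the inclusions
\[
M(\cL^k\cap\cK)\subset\cL^{k+1}\cap\cK,\qquad 1\le k\le K.
\]
They cannot all be strict. If equality holds at $k$, then $MT-TM\in M\cL^k$ for all $T\in\cL^k$, and hence $M\cL^kM^{-1}=\cL^k$.

For each $k$, the last equation defines a Zariski closed subset of $\cL^\times$, and we have shown that $K$ such subsets cover $\cL^\times$. By irreducibility, one $k\in\{1,\dots,K\}$ works for every $M$. So $\cL^\times$ lies in the algebraic group
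\[
\mathcal G=\{g\in GL_n(\CC):g\cL^kg^{-1}=\cL^k\}.
\]
The only subspaces invariant under all conjugations are $0$, the scalar matrices, the traceless matrices and $\CC^{n\times n}$. Hence, if $\mathcal G=GL_n(\CC)$, then $\cL^k$ contains every traceless matrix. This gives $W_k=\CC^n$ and $\tau\le K$. We assume from now on that $\mathcal G\ne GL_n(\CC)$.

\emph{Step 2: $\dim\mathcal G\le K$.} This bound is classical, and we recall a proof. The conjugation orbit $O$ of $\cL^k$ in the Grassmannian is irreducible, of dimension $n^2-\dim\mathcal G$. Since $PGL_n(\CC)$ is simple and $O$ is not a point, only scalar matrices fix $O$ pointwise. Diagonal matrices act diagonally on the Pl\"ucker coordinates defined by the matrix units. Choose a point of $O$ at which every coordinate that is not identically zero on $O$ is nonzero. A diagonal matrix fixing this point multiplies all these coordinates by one factor, so it fixes $O$ pointwise and is scalar. Therefore $\dim O\ge n-1$.

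\emph{Step 3: conclusion.} Let $Z_0$ be the set of nonzero scalar matrices. For $j\ge1$, let $Z_j$ be the Zariski closure in $GL_n(\CC)$ of the set of products of $j$ elements of $\cL^\times$. Each $Z_j$ is an irreducible closed subset of $\mathcal G$ that spans $\cL^j$, and $MZ_j\subset Z_{j+1}$. Since $1\le\dim Z_j\le K$, there is a $j\le K-1$ with $\dim Z_j=\dim Z_{j+1}$. Then $Z_{j+1}=MZ_j$, and (\ref{stop}) gives $\tau\le K-1$.

\smallskip
\emph{Case 2: every matrix in $\cL$ is singular.} We work with row vectors. Since $\cL\CC^n=\CC^n$, each $f\ne0$ has $fL_i\ne0$ for some $i$.

\emph{Step 1: leading words.} Order the infinite words $\omega=\omega_1\omega_2\cdots$ over $\{0,\dots,d\}$ lexicographically, and let $\sigma$ delete the first letter. Write $L_{\omega,k}=L_{\omega_1}\cdots L_{\omega_k}$. Say that $\omega$ \emph{kills} $f$ if $fL_{\omega,k}=0$ for some $k$.

For $f\ne0$, build the word $\lambda(f)$ by choosing at each step the least letter that keeps the product nonzero. By construction,
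\begin{equation}\label{kill}
\text{if $\omega<\lambda(f)$ and they first differ at position $k$, then } fL_{\omega,k}=0.
\end{equation}
So $\lambda(f)$ is the least word that does not kill $f$. If $a$ is its first letter, then $\lambda(fL_a)=\sigma\lambda(f)$. Hence the set $\Lambda$ of all words $\lambda(f)$ satisfies $\sigma\Lambda\subset\Lambda$.

Let $F_\omega$ be the subspace of vectors killed by all words $<\omega$, and $F_\omega^0$ the subspace of those killed by all words $\le\omega$. A nonzero $f$ lies in $F_\omega$ when $\lambda(f)\ge\omega$, and in $F^0_\omega$ when $\lambda(f)>\omega$. It follows that $F_\omega L_{\omega_1}\subset F_{\sigma\omega}$, and that $F_\omega L_i=0$ for $i<\omega_1$. Also $F_\eta\subset F_\omega^0$ for $\eta>\omega$. Thus
\begin{equation}\label{sum}
\sum_{\omega\in\Lambda}\dim(F_\omega/F_\omega^0)\le n,
\end{equation}
and every term is positive. In particular $\Lambda$ is finite.

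Distinct words of $\Lambda$ differ within their first $|\Lambda|-1$ letters. To see this, partition $\Lambda$ by prefixes of length $j=0,1,\dots$. If the partitions for $j$ and $j+1$ coincide, applying $\sigma$ shows that all later ones coincide with them. So the number of classes grows strictly until all classes are singletons.

\emph{Step 2: a cycle.} Suppose that $fW_K=0$ with $f\ne0$. The sequence $\sigma^j\lambda(f)$ has a least preperiod $h$ and a least period $s$. Put $\omega^j=\sigma^{h+j}\lambda(f)$, with $j$ modulo $s$. Let $a_j$ be the first letter of $\omega^j$, and put $M_j=L_{a_j}$ and $T_j=M_jM_{j+1}\cdots M_{j+s-1}$.

The matrix $T_j$ maps $F_{\omega^j}$ into itself, and its generalized kernel there is $F^0_{\omega^j}$. The Fitting decomposition is therefore
\[
F_{\omega^j}=Q_j\oplus F^0_{\omega^j},\qquad Q_j=F_{\omega^j}T_j^n.
\]
Since $T_jM_j=M_jT_{j+1}$, we have $Q_jM_j\subset Q_{j+1}$. Moreover $M_j$ is injective on $Q_j$, because $T_j$ is. Hence all $Q_j$ have the same dimension $r\ge1$, and $M_j$ maps $Q_j$ onto $Q_{j+1}$. With $\rho=rs$, (\ref{sum}) gives
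\begin{equation}\label{count}
h\le|\Lambda|-s\le n-\rho.
\end{equation}

We claim that $\rho\le n-1$. The $Q_j$ are independent, being complements in distinct steps of a chain of subspaces. If $\rho=n$, their bases form a basis of the whole row space. Put $M(\varepsilon)=\sum_i\varepsilon^iL_i$. For $q\in Q_j$ we have $\varepsilon^{-a_j}qM(\varepsilon)\to qM_j$ as $\varepsilon\to0$, and these limits again form a basis. So $M(\varepsilon)\in\cL$ is invertible for small $\varepsilon\neq0$, which is excluded in this case.

\emph{Step 3: conclusion.} Write $fL_{\lambda(f),h}=q+q^0$, with $0\ne q\in Q_0$ and $q^0\in F^0_{\omega^0}$. By (\ref{kill}) and Step 1, the first $|\Lambda|-1$ letters of $\omega^0$ send $q^0$ to zero. Put $t=h+|\Lambda|-1$, so that $t\le2n-2\le K$. Then $fL_{\lambda(f),t}$ is a nonzero element of some $Q_j$, and it annihilates $W_{K-t}$.

Apply Lemma \ref{growth} to matrices $Y_j$ whose rows are bases of the $Q_j$. It gives $s+K-t+1\le\psi_{K-t+1}\le\rho n$. By (\ref{count}) and $\rho\le n-1$,
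\[
K\le\rho n+2(n-\rho)-2=\rho(n-2)+2n-2\le n^2-n.
\]
This contradiction shows that $W_K=\CC^n$. \eop

\section{Exact Controllability}

Starting from $G_0=R_0=I-H^+H$, define the Gramian matrices and the rank matrices by
\begin{align}
G_{k+1}&=DD'+\mathbf C\big[G_k^\oplus-G_k^\oplus J(JG_k^\oplus J)^+JG_k^\oplus\big]\mathbf C',\label{gram}\\
R_{k+1}&=\big[\,D\ \ \ \mathbf CR_k^\oplus\Pi_k\,\big],\label{rank}
\end{align}
where $\Pi_k$ is the orthogonal projector onto $\Ker(JR_k^\oplus)$. Under (c) these recursions become
\[
G_{k+1}=DD'+E[C(0)G_kC'(0)],\qquad R_{k+1}=[D\ \ C_0R_k\ \cdots\ C_dR_k].
\]
For $H=I$ and $d=1$, they generate the Gramian and the rank matrix of \cite{xu}, up to the choice of backward coefficients. In general, $G_0$ accounts for the output and $J$ for the constraint.

\begin{lemma}\label{image}
For every system (\ref{sys}) and every $k$, $G_k=R_kR_k'$ and $\Img R_k=\cV_k$.
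\end{lemma}
Proof. Both statements hold for $k=0$. With $X=JR_k^\oplus$ we have $\Pi_k=I-X'(XX')^+X$, which gives the first statement by induction. The second follows by induction from $\Img(R_k^\oplus\Pi_k)=\cV_k^\oplus\cap\Ker J$ and (\ref{phi}). \eop

We can now state the main result.

\begin{theorem}\label{main}
Assume that at least one of (a), (b), (c) holds, and take accordingly
\[
N_*=\begin{cases}n&\text{under (a)},\\ \min\{(l+1)n-1,\ n^2-n+1\}&\text{under (b)},\\ n^2-n+1&\text{under (c)}.\end{cases}
\]
Then the following statements are equivalent:
\begin{itemize}
\item[1.] System (\ref{sys}) is $H$-exactly controllable.
\item[2.] System (\ref{sys}) is $H$-exactly null controllable.
\item[3.] The Gramian matrix $G_{N_*}$ in (\ref{gram}) is invertible.
\item[4.] $\Rank R_{N_*}=n$.
\end{itemize}
When they hold, the system is $H$-exactly controllable in $N$ steps for every $N\ge N_*$.
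\end{theorem}
Proof. By Lemmas \ref{equiv} and \ref{image}, it suffices to assume that $\cV_k=\R^n$ for all large $k$ and to prove that $\cV_{N_*}=\R^n$.

The subspaces $\Phi^k(0)$ increase strictly until they become constant. Let $\cR$ be their limit and $\kappa=\dim\cR$. Then $\Phi^\kappa(0)=\cR=\Phi(\cR)$, and $\cV_k\supset\cR$ for $k\ge\kappa$. If $\kappa=n$ we are done, since $N_*\ge n$. This covers (a), where $\cV_k=\Phi^k(0)$. So assume (b) or (c), let $\nu=n-\kappa\ge1$, and choose $P\in\R^{\nu\times n}$ with kernel $\cR$.

We first show that $P^\oplus\Sigma$ has full row rank. Under (c) this is clear. Under (b), choose $\Theta$ with $A_i+B_i\Theta=0$ for $i\ge1$, and put $\tilde A=A_0+B_0\Theta$. Taking $u=\Theta x$ in (\ref{phi}) gives
\begin{equation}\label{pre}
\Phi(\cV)\supset\{x:\tilde Ax\in\cV\}.
\end{equation}
Hence $\Ker\tilde A^n\subset\cR$. Since $\R^n=\Img\tilde A^n\oplus\Ker\tilde A^n$, the matrix $P\tilde A$ is onto. The image of $P^\oplus\Sigma$ therefore contains $\R^\nu\times\{0\}$. By (b) it also projects onto the last $d$ blocks, so it is the whole space.

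Next, $P^\oplus\Sigma\col(x,u)=0$ implies $x\in\Phi(\cR)=\cR$. So there are $\nu\times\nu$ matrices $L_0,\dots,L_d$ with
\begin{equation}\label{quot}
Px=\sum_iL_iP(A_ix+B_iu)\qquad\text{for all }x,u.
\end{equation}
Let $\cL$ be their span, and let $\cV\supset\cR$. By (\ref{quot}), $P\Phi(\cV)\subset\cL P\cV$. Conversely, given $p_0,\dots,p_d\in P\cV$, choose $(x,u)$ with $P(A_ix+B_iu)=p_i$ for all $i$. Then $x\in\Phi(\cV)$ and $Px=\sum_iL_ip_i$. Thus $P\Phi(\cV)=\cL P\cV$, and
\[
P\cV_{\kappa+k}=\cL^kP\cV_\kappa\qquad(k\ge0).
\]
After complexification, Lemma \ref{quad} shows that $\cV_N=\R^n$ for
\[
N=\kappa+\nu^2-\nu+1=n+(\nu-1)^2\le n^2-n+1.
\]

Finally, under (b), (\ref{quot}) gives $P=L_0P\tilde A$, so $L_0$ is invertible. By (\ref{pre}), the codimension of $\cV_k$ never increases. Hence $P\cV_\kappa$ has codimension at most $l$. Lemma \ref{codim} shows that $\cV_N=\R^n$ for $N=\kappa+(l+1)\nu-1\le(l+1)n-1$. \eop

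\begin{remark}
Statement 3 is checked with polynomially many arithmetic operations. Null controls can be given in feedback form. Using (\ref{phi}) on a basis of $\cV_{j+1}$, choose $\Theta_j$ with $(A_i+B_i\Theta_j)\cV_{j+1}\subset\cV_j$ for all $i$. If $\cV_N=\R^n$, then $u(k)=\Theta_{N-1-k}x(k)$ gives $x(k)\in\cV_{N-k}$, and so $y(N)=0$ on every sample path.
\end{remark}

Long horizons occur even for plants that satisfy both assumptions of \cite{xu}. The following construction adapts Wielandt's extremal matrix \cite{wielandt}.

\begin{theorem}\label{sharp}
Let $1\le l\le n-1$. There is a system (\ref{sys}) with $d=1$, $A_1=0$, $B_1=I$, $A_0$ invertible and $\Rank H=l$ that is $H$-exactly controllable, but not in fewer than $(l+1)n-l$ steps. In particular, the horizon $n^2-n+1$ is optimal under (b) and under (c), and the horizon $2n-1$ is optimal under (b) for scalar outputs.
\end{theorem}
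Proof. Let $e_1,\dots,e_n$ be the standard basis. Define $Se_i=e_{i+1}$ for $i<n$, $Se_n=0$, $b=e_1+e_2$ and $U=be_n'$. Then $S+U$ is the companion matrix of $t^n-t-1$, so it is invertible. Take $A_0=(S'+U')^{-1}$ and $B_0=-A_0U'$. By (\ref{phi}), $\Phi(\cV)=S'\cV+U'\cV$. The vectors $S^jb$, $0\le j\le n-1$, form a basis. Let $H$ have the rows $(S^jb)'$ with $n-l-1\le j\le n-2$.

We have $S^n=0$. Also $US^aU$ equals $U$ for $a\in\{n-2,n-1\}$, and $0$ otherwise. Let $\Gamma$ be the set of integers lying in one of the intervals $[a(n-1),an]$, $a=0,1,\dots$. For $k\ge n$, the nonzero products of $k$ factors from $\{S,U\}$ are therefore exactly
\[
S^jUS^i=(S^jb)e_{n-i}',\qquad 0\le i,j\le n-1,\quad k-1-i-j\in\Gamma.
\]
For large $k$ all pairs $(i,j)$ occur, so these products span $\R^{n\times n}$. Since $\Ker H\neq0$, we get $\cV_k=\R^n$.

Now take $k=(l+1)(n-1)\ge n$. A product $T$ with $Te_1\ne0$ has $i=n-1$, so $l(n-1)-1-j\in\Gamma$. This integer is smaller than $l(n-1)$. It is at least $(l-1)(n-1)-1$, which exceeds $(l-2)n$. So it lies in the interval with $a=l-1$, which means $n-l-1\le j\le n-2$. Thus $e_1'T'$ is a row of $H$. Consequently $e_1'\cV_k=0$, and at least $k+1=(l+1)n-l$ steps are needed. The last assertions are the cases $l=n-1$ and $l=1$. \eop

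\section{Stochastic Systems with Rank Deficiency}

We now show that the hypothesis of Theorem \ref{main} cannot be relaxed by one unit of rank. We use Minsky's theorem \cite{minsky}: there is a two-counter machine for which no algorithm decides, from the initial counter values, whether it halts. Simulating such machines is a standard method for nonlinear and hybrid systems \cite{bt}. Here the plant is linear with unconstrained inputs, and the computation is carried by the subspaces $\cV_k$.

\begin{theorem}\label{undec}
For $d=1$ and some $n$, there are integer $n\times n$ matrices $A_0,B_0,A_1,B_1$ with
\[
\Rank\bar B=n-1,\qquad\Rank\Sigma=2n-1,
\]
and the following property. No algorithm decides, given an integer $(n-1)\times n$ matrix $H$ of rank $n-1$, whether (\ref{sys}) is $H$-exactly null controllable, or equivalently $H$-exactly controllable.
\end{theorem}
Proof. \emph{Step 1: the machine.} We put Minsky's machine in the following form. It has a finite set $Q$ of states. From a nonhalting configuration it moves by
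\[
(q,r_1,r_2)\mapsto(\pi_\beta(q),\,r_2,\,r_1+\delta_\beta(q)),
\]
where $\delta_\beta(q)\in\{-1,0,1\}$, and $\beta=0$ if $r_1=0$ and $\beta=1$ otherwise. To obtain this form, record in the state which counter is in front, and insert an idle move whenever the other one is needed. We also let the machine empty both counters before it enters its halting state $q_*$.

Encode a configuration as $\zeta=(e_q,r_1,r_2)\in Z=\R^Q\times\R^2$. Define three linear forms on $Z$: $h$ is the sum of the coordinates in $\R^Q$, $c$ is the coordinate $r_1$, and $\chi$ is the coordinate of $e_{q_*}$. Define linear maps $T_0,T_1$ on $Z$ by
\[
T_\beta(e_q,0,0)=(e_{\pi_\beta(q)},0,\delta_\beta(q))\ \ (q\neq q_*),\qquad T_\beta(e_{q_*},0,0)=0,\qquad T_\beta(0,r_1,r_2)=(0,r_2,r_1).
\]
Every configuration has $h(\zeta)=1$. The successor of a nonhalting $\zeta$ is $T_0\zeta$ if $c(\zeta)=0$, and $T_1\zeta$ otherwise.

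\emph{Step 2: the plant.} Let $p=8\dim Z$ and $\R^n=(Z\times Z)^4\times\R^{p+1}$. Write $[a,b]_j$ for the pair $(a,b)$ placed in the $j$th copy of $Z\times Z$, $j=0,1,2,3$. Let $f_1,\dots,f_p$ be the standard basis of $(Z\times Z)^4$, and $g_0,\dots,g_p$ that of $\R^{p+1}$. Put $f_0=g_{p+1}=0$. Define linear maps $E_0,E_1$ and linear forms $\varphi_0,\varphi_1$ by the table
\[
\begin{array}{c|cccc}
z&E_0z&E_1z&\varphi_0z&\varphi_1z\\\hline
{[a,b]_0}&[a,b]_1&[0,a]_1&0&0\\
{[a,b]_1}&[a,b]_2&0&h(b)&c(a)\\
{[a,b]_2}&[a,b]_3&0&c(a)&0\\
{[a,b]_3}&[a,b]_0&[T_0a+T_1b,0]_0+\chi(a)g_0&h(a+b)&0\\
g_i&g_i+f_i&g_{i+1}&0&0
\end{array}
\]
The matrix $E_0$ is block triangular with determinant $\pm1$, so its inverse has integer entries. Let $\gamma=\varphi_1-\varphi_0E_0^{-1}E_1$ and $e=[(0,1,0),0]_1$. Then $E_1e=0$ and $\gamma e=1$. Set
\[
A_0=E_0^{-1},\qquad B_0=-E_0^{-1}E_1,\qquad A_1=-e\varphi_0E_0^{-1},\qquad B_1=I-e\gamma.
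\]
The matrix $B_1$ is a projector onto $\Ker\gamma$, so it has rank $n-1$.

For given $x$, consider the equations
\[
x=E_0z_0+E_1z_1,\qquad\varphi_0z_0+\varphi_1z_1=0.
\]
They are equivalent to $z_0=E_0^{-1}(x-E_1z_1)$ and $\gamma z_1=-\varphi_0E_0^{-1}x$. Their solutions are therefore exactly the pairs $z_i=A_ix+B_iu$, $u\in\R^n$. So $\Img\Sigma$ is the hyperplane $\varphi_0z_0+\varphi_1z_1=0$, and
\begin{equation}\label{sim}
\Phi(\cV)=\{E_0z_0+E_1z_1:\ z_0,z_1\in\cV,\ \varphi_0z_0+\varphi_1z_1=0\}.
\end{equation}

\emph{Step 3: one move.} Let $\zeta$ be a configuration and $\ell=\R\zeta$. We apply (\ref{sim}) four times, starting from $[\ell,0]_0$.
\begin{itemize}
\item There is no constraint in copy $0$, so the first image is $[\ell,\ell]_1$.
\item Write $z_i=[a_i\zeta,b_i\zeta]_1$ with scalars $a_i,b_i$. The constraint is $b_0+a_1c(\zeta)=0$. So the second image is $[\ell,0]_2$ if $c(\zeta)=0$, and $[\ell,\ell]_2$ otherwise.
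\item In copy $2$ the constraint is $a_0c(\zeta)=0$. So the third image is $[\ell,0]_3$ if $c(\zeta)=0$, and $[0,\ell]_3$ otherwise.
\item In copy $3$ the constraint forces $z_0=0$ and leaves $z_1$ free. If $\zeta$ has a successor $\tilde\zeta$, the fourth image is $[\R\tilde\zeta,0]_0$. If $\zeta=(e_{q_*},0,0)$, it is $\R g_0$.
\end{itemize}

\emph{Step 4: the reduction.} Given an initial configuration $\zeta_0$, compute an integer $(n-1)\times n$ matrix $H$ with kernel $[\R\zeta_0,0]_0$. If the machine never halts, then $\dim\cV_k\le2<n$ for all $k$.

If it halts, then $\cV_K=\R g_0$ for some $K$. By (\ref{sim}), $g_i\in\cV_k$ implies that $g_i+f_i$ and $g_{i+1}$ lie in $\cV_{k+1}$. Since $f_0=0$, we get $g_i\in\cV_k$ for all $k\ge K+i$, and $g_i+f_i\in\cV_k$ for all $k>K+i$. Hence $\cV_{K+p+1}=\R^n$. By Lemma \ref{equiv}, the system is $H$-exactly null controllable if and only if the machine halts. \eop

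\section{Stochastic Systems with Multi-Affine Targets}

For a degenerate system, $\cS_N$ may omit some multi-affine targets. Call (\ref{sys}) \emph{completely $H$-controllable in $N$ steps} if every $\xi\in\cM_N$ is attained from every $x$ in $N$ steps. This implies $H$-exact controllability, since $0\in\cM_N$. If $w(k)$ takes exactly $d+1$ values, then $\cM_N$ consists of all $\cF(N-1)$-measurable targets.

This stronger property has a finite test for every plant. The termination argument uses Hilbert's basis theorem, as in the zeroness test for polynomial automata \cite{bdsw}.

\begin{theorem}\label{complete}
Let the matrices $A_i,B_i$ be arbitrary.
\begin{itemize}
\item[1.] System (\ref{sys}) is completely $H$-controllable in $N$ steps if and only if $G_N$ is invertible and $\Rank(JG_k^\oplus J)=\Rank J$ for $0\le k<N$. Under (c) the second requirement is void.
\item[2.] There is an $N_0$, independent of $H$, such that complete $H$-controllability in some number of steps implies it in $N_0$ steps. For rational $A_i,B_i$, such an $N_0$ is computable. The property is therefore decidable for rational data.
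\end{itemize}
\end{theorem}
Proof. Call a subspace $\cV$ \emph{transversal} if $\cV^\oplus+\Img\Sigma=\R^{(d+1)n}$. Since $\Ker J=\Img\Sigma$, Lemma \ref{image} shows that the rank equality at $k$ means that $\cV_k$ is transversal.

We claim that $\cM_{k+1}\subset\cS_{k+1}$ if and only if $\cM_k\subset\cS_k$ and $\cV_k$ is transversal. By Lemma \ref{step}, the first inclusion implies the second. Assume the second. The states from which a given $\xi\in\cM_k$ is attained then form a coset of $\cV_k$. Every coset occurs, because the zero control produces an output in $\cM_k$. By Lemma \ref{step}, the first inclusion now says that $\Img\Sigma$ meets every coset of $\cV_k^\oplus$. This proves the claim.

By Lemma \ref{equiv}, complete $H$-controllability in $N$ steps means that $\cV_N=\R^n$ and $\cM_N\subset\cS_N$. Since $\cM_0=\cS_0$, statement 1 follows.

For statement 2, let $\cU_N$ be the set of subspaces $\cV$ such that $\Phi^N(\cV)=\R^n$ and $\Phi^k(\cV)$ is transversal for all $k<N$. Then $\cU_N\subset\cU_{N+1}$. Also, $\cV\in\cU_{N+1}$ if and only if $\cV$ is transversal and $\Phi(\cV)\in\cU_N$. So the sequence is constant from the first $N$ with $\cU_N=\cU_{N+1}$.

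Fix $l$. Since the free response is multi-affine, complete $H$-controllability in $N$ steps is equivalent to attaining every $\xi\in\cM_N$ from $0$. By induction with the construction in Lemma \ref{step}, multi-affine controls suffice for this. So the condition is that a finite matrix, whose entries are linear in $H$, has full row rank. The sets
\[
\{H\in\R^{l\times n}:\ \Rank H=l,\ \Ker H\in\cU_N\}
\]
are thus Zariski open, and they increase with $N$. By Hilbert's basis theorem they stabilize, for each $l\le n$. This gives $N_0$.

For rational $A_i,B_i$, the equality $\cU_N=\cU_{N+1}$ is a first-order sentence over the reals with computable rational coefficients. Such sentences are decidable \cite{tarski}, so $N_0$ is found by testing $N=0,1,\dots$. \eop

\section{Numerical Examples}

Both examples have scalar noise and lie outside the criteria of \cite{xu,zuo}.

\begin{example}
Take $A_1=0$, $B_1=I$ and
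\[
A_0=\begin{bmatrix}-1&1\\1&0\end{bmatrix},\qquad B_0=\begin{bmatrix}-1&-1\\0&0\end{bmatrix},\qquad H=[1\ \ 1].
\]
Then $J=0$, $D=0$, $C_0=\left[\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right]$ and $C_1=\left[\begin{smallmatrix}0&0\\1&1\end{smallmatrix}\right]$. No nonzero state can be steered to the origin, and $\Ker H$ is not invariant under $C_0$. From (\ref{gram}),
\[
G_1=\begin{bmatrix}1/2&0\\0&0\end{bmatrix},\qquad G_2=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad G_3=\begin{bmatrix}1&1\\1&2\end{bmatrix}.
\]
The system is $H$-exactly controllable in $N_*=3$ steps, but not in $n=2$ steps. By Theorem \ref{complete}, it is also completely $H$-controllable in three steps.
\end{example}

\begin{example}
Take $n=2$, $H=A_0=B_0=I$, $A_1=0$ and $B_1=e_1e_2'$. Here $\Rank\bar B=1$ and $\Rank\Sigma=3$, so only (a) holds. We find $\cV_1=\R e_1$ and $\cV_2=\R^2$, so the system is exactly controllable. Indeed, $u(k)=-x(k)$ gives $x(1)=-w_1(0)x_2(0)e_1$ and $x(2)=0$. It is not completely controllable, because $G_0=0$ and $J\neq0$.
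\end{example}

\section{Conclusions}

Any one of three full-rank conditions yields Gramian and rank criteria for the exact controllability of an output of a discrete-time system with multiplicative noise, and the optimal uniform horizon is $n^2-n+1$. When all three ranks are deficient by one, the problem is undecidable, although controllability to all multi-affine targets remains decidable for rational data. Under (b) with $1<l<n-1$, we have determined the worst-case horizon only to within $l-1$ steps.

\end{document}
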